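# A Short Proof of the Multiclass Margin Bound for Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao et al. (2023b) use a multiclass margin bound to explain why test accuracy keeps improving while neural collapse emerges. They deduce it from a binary margin bound, whose standard proof combines McDiarmid's inequality, symmetrization, contraction, and a weighted union bound over a grid of margins. In this paper, we give a proof that consists of one supermartingale and one integral, and quotes only Hoeffding's lemma. It uses no ghost sample and no grid, and it yields a bound with a smaller constant and no iterated logarithm. We also settle the coefficient of the complexity term, which the printed statement leaves ambiguous by citing two normalizations of Rademacher complexity. Under one normalization the printed bound is false. Under the other it is stronger than what its original proof gives, and we prove it by a short second application of the same supermartingale.

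## 1 Introduction

A deep classifier often continues to improve on test data after its training error has reached zero. Papyan et al. (2020) observed this during the *terminal phase of training* (TPT), the period in which *neural collapse* (NC) appears. Gao et al. (2023b) attribute the improvement to growing margins between classes. Their main result, the Multiclass Margin Bound (Theorem 4.4 there), controls the test error through these margins.

Their proof splits the error over pairs of classes and then quotes Theorem 5 of Kakade et al. (2008). The quoted theorem carries all the difficulty. Both the classifier and its margins depend on the data, so the estimate must hold for all of them at once. We study two questions.

***Question 1: Can the bound be proved directly, without discretizing the margin?***

Section 4.1 shows that it can. For a fixed margin, we exchange samples for random signs one at a time, which bounds an exponential moment of the generalization gap. The gap is monotone in the margin, so its penalized supremum over all margins is controlled by an integral of these exponential moments. The integral is elementary.

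The theorem of Kakade et al. has a factor 4 in its complexity term, which Gao et al. omit when they quote it. Our argument gives $8/3$, so it recovers everything that their proof establishes. The printed statement needs a separate look.

***Question 2: Does the bound hold with the coefficient as printed?***

Section 4.2 shows that the best possible coefficient is 2. This is exactly the printed statement when Rademacher complexity is normalized as in Bartlett & Mendelson (2002), one of the two references given for it.

Our contributions are the following:

- We give a self-contained, grid-free proof of the Multiclass Margin Bound. It also removes the iterated logarithm and the dependence on the range of the functions.
- We prove the bound with the optimal coefficient 2, which the earlier proofs do not reach. This refinement uses the same lemma, but it does use a grid.
- We show by an example that every smaller coefficient fails.

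## 2 Related Work

**Neural Collapse.** NC was discovered by Papyan et al. (2020). The pairwise margin bound studied here appears in Gao et al. (2023a; 2023b), both times as a consequence of the binary bound. Cao et al. (2019) had earlier applied that binary bound class by class to imbalanced data.

**Margin Bounds.** The closest proofs are those of Koltchinskii & Panchenko (2002, Theorems 1 and 2) and Kakade et al. (2008, Theorem 5); see also Mohri et al. (2018, Chapter 5). They treat a fixed margin by concentration, symmetrization and contraction. They then spread the failure probability over dyadic margins, which creates the iterated logarithm, and round to that grid, which doubles the complexity term. Koltchinskii & Panchenko note that the doubling can be reduced to any factor above one if the logarithmic term is changed. We keep the ramp function used in these works.

**Proof Techniques.** The conclusion of our Lemma A.1 is classical, and we only merge its usual three proofs into one. Its two-point step is the standard proof of contraction (Ledoux & Talagrand, 1991; Meir & Zhang, 2003). Its use of Hoeffding's lemma follows McDiarmid (1989). Potentials that fill in the future with random signs are known in online learning as random playout (Rakhlin et al., 2012). Integrating exponential moments is the method of mixtures (Robbins, 1970), and Blanchard & Fleuret (2007) give another continuous substitute for the union bound. To our knowledge, the integration over margins and the uniform bound with coefficient 2 are new.

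## 3 Preliminary

There are $C\ge2$ classes. Class $y$ has probability $p(y)$ and input distribution $P_y$. We condition on the training labels, so the training set $S_y$ of class $y$ consists of $N_y\ge1$ independent draws from $P_y$. A bound that holds with conditional probability $1-\delta$ also holds with unconditional probability $1-\delta$, provided we read it as vacuous when a class is empty.

A classifier $(\boldsymbol M,f(\cdot;\boldsymbol w))$ is taken from a fixed family and predicts a class maximizing $\langle M_y,f(\boldsymbol x;\boldsymbol w)\rangle$. Its margin functions are
$$g_{y,y'}=(M_y-M_{y'})^Tf(\cdot;\boldsymbol w),\qquad y\ne y'.$$
A point of class $y$ can be misclassified only if some $g_{y,y'}$ is nonpositive there. So, as in Gao et al., the test error satisfies
$$\mathrm{Err}\le\sum_{y=1}^Cp(y)\sum_{y'\ne y}P_y(g_{y,y'}\le0).\tag{1}$$

**Definition 3.1 (Rademacher Complexity).** Let $X_1,\dots,X_n$ be independent draws from $P$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. For a function class $\mathcal G$, put
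$$\mathfrak R_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\varepsilon_ig(X_i).$$

This is the normalization of Kakade et al. (2008). Bartlett & Mendelson (2002) use $\mathbb E\sup_g|\frac2n\sum_i\varepsilon_ig(X_i)|$, which is at least $2\mathfrak R_n(\mathcal G)$. As usual, all suprema are assumed measurable. We quote one result.

**Lemma 3.2 (Hoeffding, 1963).** If $W$ takes values in an interval of length 1, then $\mathbb Ee^{tW}\le e^{t\mathbb EW+t^2/8}$ for all real $t$.

## 4 Theoretical Results

**Notations.** Let $\mathcal F$ be the set of all margin functions of all classifiers in the family, and let $\mathcal F_y\subset\mathcal F$ consist of those with first index $y$. We assume that $|g|\le K$ on the support of $P_y$ for every $g\in\mathcal F_y$. Put $R_y=\mathfrak R_{N_y}(\mathcal F_y)$, computed under $P_y$, so that $0\le R_y\le\mathfrak R_{N_y}(\mathcal F)$. The empirical distribution of $S_y$ is $\hat P_y$.

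We say that the *Multiclass Margin Bound holds with coefficient $a$* if, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathrm{Err}\le\sum_{y=1}^Cp(y)\sum_{y'\ne y}\left[\hat P_y(g_{y,y'}<\gamma_{y,y'})+\frac{aR_y}{\gamma_{y,y'}}+\sqrt{\frac{\log\log_2\frac{4K}{\gamma_{y,y'}}}{N_y}}+\sqrt{\frac{\log\frac{C(C-1)}{\delta}}{2N_y}}\right]\tag{2}$$
simultaneously for all classifiers and all margins $\gamma_{y,y'}\in(0,2K]$. This is the whole range in which the right side is defined.

Up to the coefficient, (2) is the full version stated in Appendix C of Gao et al. (2023b). They use $\mathcal F$ for $\mathcal F_y$ and "$\le$" in the empirical term, and both changes only enlarge the right side. Their proof gives $a=4$. Their printed statement corresponds to $a=2$ in the normalization of Bartlett & Mendelson, and to $a=1$ in that of Kakade et al.

### 4.1 A Margin Bound without Discretization

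We first answer ***Question 1***.

**Theorem 4.1 (Uniform Margin Bound).** Fix $a>2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $y$, all $g\in\mathcal F_y$ and all $\gamma>0$,
$$P_y(g\le0)\le\hat P_y(g<\gamma)+\frac{aR_y}{\gamma}+\sqrt{\frac{1}{2N_y}\log\frac{aC}{(a-2)\delta}}.$$

The proof is in Appendix A.

**Corollary 4.2.** The Multiclass Margin Bound holds with coefficient $8/3$.

*Proof.* For $a=8/3$, the last term in Theorem 4.1 is
$$\sqrt{\frac{\log(4C/\delta)}{2N_y}}\le\sqrt{\frac{\log2}{N_y}}+\sqrt{\frac{\log(C/\delta)}{2N_y}}.$$
If $\gamma_{y,y'}\le K$, then $\log_2(4K/\gamma_{y,y'})\ge2$, so the bracket in (2) is at least $P_y(g_{y,y'}\le0)$. If $\gamma_{y,y'}>K$, the same holds because the empirical term equals 1. Now apply (1). ∎

### 4.2 The Optimal Coefficient

We now turn to ***Question 2***.

**Theorem 4.3 (Sharp Multiclass Margin Bound).**

1. The Multiclass Margin Bound holds with coefficient $2$.
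2. It fails in general for every coefficient $0<a<2$, even with $\mathfrak R_{N_y}(\mathcal F)$ in place of $R_y$ and "$\le$" in the empirical term.

The proof is in Appendix B. Thus the printed theorem is true and sharp in the normalization of Bartlett & Mendelson, and false in that of Kakade et al.

### 4.3 Discussions

The standard proof pays twice for uniformity in the margin: once in the coefficient and once in the iterated logarithm. Theorem 4.1 shows that the first payment is enough. Any surplus $(a-2)R_y/\gamma$ makes the exponential moments integrable over $1/\gamma$. There is then no need to choose a largest margin, a grid, or a sequence of confidence levels, which is why $K$ disappears. Theorem 4.3 shows that the second payment alone is also enough.

Gao et al. (2023b) state two further accuracy bounds, their Theorems 4.8 and 4.10, which are independent of the margin bound. These cannot be reproved as printed, because the example for Theorem 4.3 contradicts both. Appendix C gives the details and a valid form of the first.

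## 5 Conclusion

The Multiclass Margin Bound follows from Hoeffding's lemma by a one-sample comparison and an integral over the margin. This proof is shorter than the standard one and gives a stronger inequality. The same comparison also yields the optimal coefficient 2. We do not know whether the iterated logarithm can be removed at that coefficient.

## References

- P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3:463–482, 2002.
- D. Berend and A. Kontorovich. The missing mass problem. *Statistics & Probability Letters*, 2012. arXiv:1111.2328.
- G. Blanchard and F. Fleuret. Occam's hammer. *COLT*, 2007. arXiv:math/0608713.
- K. Cao, C. Wei, A. Gaidon, N. Arechiga, and T. Ma. Learning imbalanced datasets with label-distribution-aware margin loss. *NeurIPS*, 2019.
- P. Gao et al. A study of neural collapse phenomenon: Grassmannian frame, symmetry and generalization. arXiv:2304.08914, 2023a.
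- P. Gao, Q. Xu, Y. Yang, P. Wen, H. Shao, Z. Yang, B. Ghanem, and Q. Huang. Towards demystifying the generalization behaviors when neural collapse emerges. arXiv:2310.08358, 2023b.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.
- S. M. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. *NIPS*, 2008.
- V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30:1–50, 2002.
- S. R. Kulkarni and S. E. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory*, 41, 1995.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
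- R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860, 2003.
- M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.
- V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 117, 2020.
- A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: from value to algorithms. *NIPS*, 2012.
- H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41, 1970.

## Appendix A: Proof of Theorem 4.1

We begin with the comparison lemma. Let $X_i,\varepsilon_i$ be as in Definition 3.1, let $(X,\varepsilon)$ be one more such pair, and write $P\varphi=\mathbb E\varphi(X)$.

**Lemma A.1 (Comparison).** Let the numbers $c_\theta$ and the functions $\varphi_\theta,h_\theta$ be uniformly bounded. Suppose that $0\le\varphi_\theta\le1$ and $|\varphi_\theta-\varphi_{\theta'}|\le|h_\theta-h_{\theta'}|$ pointwise, for all $\theta,\theta'$. Put
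$$V=\sup_\theta\Big\{c_\theta+\sum_{i=1}^n\big(P\varphi_\theta-\varphi_\theta(X_i)\big)\Big\},\qquad B=\mathbb E\sup_\theta\Big\{c_\theta+2\sum_{i=1}^n\varepsilon_ih_\theta(X_i)\Big\}.$$
Then $\mathbb Ee^{tV}\le e^{tB+nt^2/8}$ for all $t>0$.

*Proof.* For bounded numbers $A_\theta$ and any point $x$,
$$\mathbb E_\varepsilon\sup_\theta\{A_\theta+2\varepsilon\varphi_\theta(x)\}=\sup_{\theta,\theta'}\Big\{\frac{A_\theta+A_{\theta'}}2+|\varphi_\theta(x)-\varphi_{\theta'}(x)|\Big\}\le\mathbb E_\varepsilon\sup_\theta\{A_\theta+2\varepsilon h_\theta(x)\}.\tag{3}$$
The equality comes from writing out the two signs and using the symmetry between $\theta$ and $\theta'$. The inequality follows from the same identity for $h$. Splitting the supremum, and then using Jensen's inequality and (3), we get
$$\begin{aligned}\mathbb E\sup_\theta\{A_\theta+P\varphi_\theta-\varphi_\theta(X)\}&\le\tfrac12\sup_\theta\{A_\theta+2P\varphi_\theta\}+\tfrac12\mathbb E\sup_\theta\{A_\theta-2\varphi_\theta(X)\}\\&\le\mathbb E\sup_\theta\{A_\theta+2\varepsilon\varphi_\theta(X)\}\le\mathbb E\sup_\theta\{A_\theta+2\varepsilon h_\theta(X)\}.\end{aligned}\tag{4}$$
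Now interpolate between $H_0=B$ and $H_n=V$ by
$$H_k=\mathbb E\Big[\sup_\theta\Big\{c_\theta+\sum_{i\le k}\big(P\varphi_\theta-\varphi_\theta(X_i)\big)+2\sum_{i>k}\varepsilon_ih_\theta(X_i)\Big\}\ \Big|\ X_1,\dots,X_k\Big].$$
Applying (4), with $A_\theta$ equal to $c_\theta$ plus all terms with $i\ne k$, gives $\mathbb E[H_k\mid X_1,\dots,X_{k-1}]\le H_{k-1}$. Changing $X_k$ moves $H_k$ by at most 1. So Lemma 3.2, applied conditionally, gives $\mathbb Ee^{tH_k}\le e^{t^2/8}\,\mathbb Ee^{tH_{k-1}}$. Iterating proves the claim. ∎

*Proof of Theorem 4.1.* Fix $y$, and write $n,P,\hat P,R$ for $N_y,P_y,\hat P_y,R_y$. Assume first that $R>0$. Parametrize the margin as $\gamma=nR/u$ with $u>0$, and put
$$D(u)=n\sup_{g\in\mathcal F_y}\big\{P(g\le0)-\hat P(g<nR/u)\big\},\qquad Z=\sup_{u>0}\{D(u)-au\}.$$
The ramp $\varphi_g=\min\{1,(1-g/\gamma)_+\}$ lies between $\mathbb I(g\le0)$ and $\mathbb I(g<\gamma)$. In Lemma A.1 with $h_g=g/\gamma$ and $c_g=0$, we therefore have $V\ge D(u)$ and $B=2u$. Hence
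$$\mathbb Ee^{tD(u)}\le e^{2tu+nt^2/8}.$$
The function $D$ is nondecreasing, so for every $u>0$,
$$e^{t(D(u)-au)}=at\int_u^\infty e^{t(D(u)-av)}\,dv\le at\int_0^\infty e^{t(D(v)-av)}\,dv.$$
The right side does not depend on $u$. Taking the supremum over $u$ and then the expectation gives
$$\mathbb Ee^{tZ}\le at\,e^{nt^2/8}\int_0^\infty e^{-(a-2)tv}\,dv=\frac a{a-2}\,e^{nt^2/8}.$$
Markov's inequality with $t=4s$ yields $\mathbb P(Z>ns)\le\frac a{a-2}e^{-2ns^2}$. Choose $s$ so that this equals $\delta/C$. The event $Z\le ns$ is then exactly the claimed inequality for class $y$.

If $R=0$, run the same argument with any $r>0$ in place of $R$. As $r\downarrow0$, the failure events increase to the failure event for $R=0$, which thus also has probability at most $\delta/C$. A union bound over the $C$ classes finishes the proof. ∎

## Appendix B: Proof of Theorem 4.3

*Proof of part 1.* Fix $y$ and keep the notation above. We first treat all margins in a window $[b/q,b]$ at once, where $b>0$ and $q=2^{1/4}<6/5$. Write $g^b=\min\{b,g_+\}$. Apply Lemma A.1 to $\theta=(g,\gamma)\in\mathcal F_y\times[b/q,b]$, with
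$$h_\theta=g^b/\gamma,\qquad\varphi_\theta=(1-h_\theta)_+,\qquad c_\theta=-2nR/\gamma.$$
Since $\gamma\le b$, the function $\varphi_\theta$ is the same ramp as before. So the variable $V=V_b$ of the lemma satisfies
$$P(g\le0)-\hat P(g<\gamma)-2R/\gamma\le V_b/n\qquad\text{for all }g\in\mathcal F_y,\ \gamma\in[b/q,b].\tag{5}$$

To bound $B$, let $T=2\sup_g\sum_i\varepsilon_ig^b(X_i)$. Clipping is 1-Lipschitz, and (3) uses only the comparison of increments. Applying (3) to each coordinate in turn therefore gives $\mathbb ET\le2nR$. Changing one pair $(X_i,\varepsilon_i)$ moves $T$ by at most $4b$, so each of the $n$ orthogonal increments of its Doob martingale has variance at most $4b^2$. It follows that $\mathbb E(T-\mathbb ET)_+=\frac12\mathbb E|T-\mathbb ET|\le b\sqrt n$, and
$$B\le\mathbb E\sup_{b/q\le\gamma\le b}\frac{T-\mathbb ET}\gamma=\frac{q-1}b\,\mathbb E(T-\mathbb ET)_+\le\frac{\sqrt n}5.$$
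Lemma A.1 and Markov's inequality now give $\mathbb P(V_b>z\sqrt n)\le e^{-2(z-1/5)^2}$ for $z>1/5$.

The windows with $b_k=4K\,2^{-k/4}$, $k\ge8$, cover $(0,K]$. Put $x=\sqrt{\frac12\log(C/\delta)}>0.58$ and $s_k=\sqrt{\log(k/4)}>0.83$. Then
$$\big(x+s_k-\tfrac15\big)^2=x^2+s_k^2+2\big(x-\tfrac15\big)\big(s_k-\tfrac15\big)-\tfrac1{25}\ge x^2+s_k^2+0.43,$$
and hence
$$\sum_{k\ge8}\mathbb P\big(V_{b_k}>(x+s_k)\sqrt n\big)\le\frac\delta C\,e^{-0.86}\sum_{k\ge8}\frac{16}{k^2}\le\frac\delta C\cdot\frac{16}7e^{-0.86}<\frac\delta C.$$
In the $k$-th window, $s_k^2\le\log\log_2(4K/\gamma)$. So by (5), with probability at least $1-\delta/C$, every bracket of class $y$ in (2) with $a=2$ and $\gamma_{y,y'}\le K$ is at least $P_y(g_{y,y'}\le0)$. For $\gamma_{y,y'}>K$ the empirical term equals 1. A union bound over $y$, together with (1), completes the proof. ∎

*Proof of part 2.* Take $C=2$, $p(1)=p(2)=\frac12$ and $N_1=N_2=n$. With $e_0,\dots,e_{n^2}$ orthonormal, let
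$$\mathcal X=\{\pm2e_0+\tfrac45e_i:1\le i\le n^2\}.$$
Let $\sigma(\boldsymbol x)$ be the sign of the $e_0$-coordinate, and let $P_1$ and $P_2$ be uniform on $\{\sigma=1\}$ and $\{\sigma=-1\}$. Features are one-dimensional and $M_1=-M_2=\frac12$. Fix $0<\eta\le\frac1{10}$. For each subset $\boldsymbol w\subset\mathcal X$, define
$$f(\boldsymbol x;\boldsymbol w)=\begin{cases}\sigma(\boldsymbol x),&\boldsymbol x\in\boldsymbol w,\\-\eta\,\sigma(\boldsymbol x),&\boldsymbol x\notin\boldsymbol w.\end{cases}$$
Here $K=1$. On either class, each function in $\mathcal F$ takes its values in $\{1,-\eta\}$ or in $\{-1,\eta\}$. If $n_\pm$ count the signs $\varepsilon_i=\pm1$, then
$$\mathfrak R_n(\mathcal F)\le\frac{\mathbb E\max\{n_+,n_-\}}n+\eta\le\frac12+\frac1{2\sqrt n}+\eta.$$
Given any sample, let $\boldsymbol w$ be the set of training inputs and take both margins equal to $\gamma=1-\eta$. The empirical terms vanish, even with "$\le$". Every unseen point is misclassified, so $\mathrm{Err}\ge1-1/n$. The right side of (2) is at most $a(\frac12+\eta)/(1-\eta)+o(1)$. For $a<2$, small $\eta$ and large $n$, the inequality therefore fails on every sample.

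If the $2n$ labels are drawn at random instead, both class sizes lie in $[n/2,3n/2]$ with probability tending to one, and the same argument applies. ∎

## Appendix C: The Two Further Accuracy Bounds

Let $\mathcal M_y$ be the support of $P_y$, and let $\mathcal N(r,\mathcal M_y)$ be the least number of open balls of radius $r$ that cover it. Consider a balanced sample of size $N$, separated with margins $\gamma_{y,y'}$ by a classifier whose feature map is $L$-Lipschitz. Theorem 4.8 of Gao et al. (2023b) asserts that
$$\mathrm{Err}<\frac1{2N}\sum_y\mathcal N(r_y,\mathcal M_y),\qquad r_y=\min_{y'\ne y}\frac{\gamma_{y,y'}}{L\|M_y-M_{y'}\|}.$$

In the example of Appendix B, distinct points of one class are at distance $\frac45\sqrt2>1+\eta$, and points of different classes are at distance at least 4. So every $f(\cdot;\boldsymbol w)$ is 1-Lipschitz. Also $r_y=1-\eta>\frac45$, so both covering numbers equal 1. The assertion becomes $\mathrm{Err}<1/(2n)$. Their Theorem 4.10, with feature dimension and feature norm equal to 1, would give
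$$\mathrm{Err}\le2e^{-n/8}+2e^{-n(\gamma-\sqrt n)^2/8}.$$
For large $n$, both contradict $\mathrm{Err}\ge1-1/n$.

The first bound becomes valid in expectation if the radii are fixed in advance and halved. The argument is the known missing-mass estimate (Kulkarni & Posner, 1995; Berend & Kontorovich, 2012).

**Proposition C.1.** Let $p(y)=1/C$ and $N_y=N/C$, and fix numbers $r_y>0$. Suppose a learning rule always returns an $L$-Lipschitz feature map and separates the sample with positive margins $\gamma_{y,y'}\ge Lr_y\|M_y-M_{y'}\|$. Then
$$\mathbb E\,\mathrm{Err}\le\frac1{eN}\sum_y\mathcal N(r_y/2,\mathcal M_y).$$

*Proof.* Partition $\mathcal M_y$ into at most $\mathcal N(r_y/2,\mathcal M_y)$ cells, each inside an open ball of radius $r_y/2$. A test point of class $y$ that shares a cell with a point of $S_y$ is at distance less than $r_y$ from it. All $g_{y,y'}$ are then positive at the test point, so it is classified correctly. A cell of mass $\pi$ contains the test point and misses $S_y$ with probability $\pi(1-\pi)^{N_y}\le1/(eN_y)$. Sum over the cells and average over the classes. ∎
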